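\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Worst-case optimal stability bounds for droop-controlled inverters in lossless grids, from set points and network data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grids with much wind and solar generation depend on inverters, whose control gains must be chosen before the operating state is known.
For droop control with coupled voltage and frequency dynamics, the available stability bounds on the gains presuppose an equilibrium and are evaluated at it.
We derive bounds that need only set points and network data.
We treat lossless networks of arbitrary topology without capacitive shunts, whose effective voltage set points differ by less than a factor of two.
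Three numbers enter: the total droop stiffness $S$, the largest effective reactance $R$, and the reactive loss $W$ predicted by the linear power flow.
First, we prove that a stable equilibrium exists, and is the only equilibrium in an explicit high-voltage region, whenever $W$ is below an explicit threshold $W_*(S,R)$.
Second, for grids with no shunts, unit voltage set points and zero reactive set points, we prove that no equilibrium exists if $W\ge 4S/27$.
Last, we show that neither threshold can be improved for any value of $S$ and $R$.
Their ratio tends to one as $RS\to0$.
\end{abstract}

\section{Introduction}

As wind turbines, solar panels and batteries replace rotating generators, the task of holding voltage and frequency passes to power-electronic inverters~\cite{Milano}.
Many of them use droop control, which lowers the frequency in proportion to the active power output and the voltage in proportion to the reactive power output.
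The reactive droop gains $\chi_j$ can be programmed freely, but large values are dangerous.
Transmitting active power consumes reactive power, so the voltages drop, and at lower voltage the same transfer consumes even more.
An operator therefore needs to know how large the gains may be for a given network and dispatch.

Building on Schiffer \textit{et al.}~\cite{Schiffer}, B\"ottcher, Rydin Gorj\~ao and Witthaut~\cite{BRW} characterized the stability of an equilibrium of a lossless grid by a symmetric matrix.
From it they derived upper bounds on the gains and lower bounds on the algebraic connectivity.
Bus-local conditions followed~\cite{Niehues,Wang}, and Ba\v{c}i\'c \textit{et al.}~\cite{Bacic} recently gave an exact graph-theoretic criterion for a wide class of devices.
All these results assume that an equilibrium exists, and they involve its voltages and phases.
The equilibrium moves with the gains and eventually disappears, so the resulting bounds on the gains are implicit.

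Existence has been studied in other settings.
There are conditions for fixed voltages~\cite{SDB13}, for voltages assumed to lie in given intervals~\cite{Bacic2}, and for decoupled reactive power flow~\cite{SDB17,SDB16}.
For coupled power flow with constant-power loads there are sharp results on radial networks~\cite{SP,DMS}.
Sufficient conditions are known for networks fed by a slack bus~\cite{BZ}, also with Volt--Var control~\cite{Khan}.
We are not aware of a sharp condition for existence and stability in meshed grids of droop-controlled inverters.

This article replaces the implicit bounds of Ref.~\cite{BRW} by explicit ones that are optimal for the data they use.
To illustrate, take a lossless grid of $N$ inverters with no shunts, unit voltage set points, zero reactive set points and a common gain $\chi$.
Let $L$ be the Laplacian of the line susceptances, $\lambda_2$ its algebraic connectivity, $P\neq0$ the balanced active injections, and $W=P^\top L^+P$.
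Then, for every topology,
\begin{equation}\label{eq:intro}
 \chi<\frac{4N}{27W}-\frac{9N}{2\lambda_2}\ \Rightarrow\ \text{a stable equilibrium exists},
 \qquad
 \chi\ge\frac{4N}{27W}\ \Rightarrow\ \text{no equilibrium exists}.
\end{equation}
The main result is Theorem~\ref{thm:main}, which gives a sharper threshold and allows heterogeneous gains and set points.
Theorem~\ref{thm:opt} shows that it is optimal.

Section~\ref{sec:model} describes the model, and Sec.~\ref{sec:two} solves the case of two inverters.
Section~\ref{sec:lin} provides tools for extended networks, from which Sec.~\ref{sec:cond} derives the explicit conditions.
Section~\ref{sec:test} proves optimality and compares the conditions with earlier bounds.

\section{Model of an inverter-based grid}\label{sec:model}

\subsection{Inverter dynamics and network equations}

We use the model of Refs.~\cite{Schiffer,BRW}.
Inverter $j=1,\dots,N$ has phase $\delta_j$, frequency $\omega_j$ and voltage magnitude $E_j>0$, and
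\begin{equation}\label{eq:dyn}
 \dot\delta_j=\omega_j,\quad
 \tau_j\dot\omega_j=-\omega_j+\omega^d-\kappa_j(P_j^{\rm el}-P_j^d),\quad
 \tau_j\dot E_j=-E_j+E_j^d-\chi_j(Q_j^{\rm el}-Q_j^d),
\end{equation}
where $\tau_j,\kappa_j,\chi_j>0$ and the superscript $d$ marks set points.
With $\delta_{j\ell}=\delta_j-\delta_\ell$, the lossless network equations are
\[
 P_j^{\rm el}=\sum_\ell B_{j\ell}E_jE_\ell\sin\delta_{j\ell},\qquad
 Q_j^{\rm el}=-\sum_\ell B_{j\ell}E_jE_\ell\cos\delta_{j\ell}.
\]
Throughout the article we assume the following.
\begin{itemize}
\item[(A1)] $B$ is symmetric, $B_{j\ell}\ge0$ for $j\ne\ell$, and the lines (pairs with $B_{j\ell}>0$) form a connected graph. Shunts are inductive or absent, that is, $\sum_\ell B_{j\ell}\le0$.
\item[(A2)] The effective set points $\bar E_j=E_j^d+\chi_jQ_j^d$ are positive, and $\max_j\bar E_j<2\min_j\bar E_j$.
\end{itemize}
We call a grid \emph{standard} if $\sum_\ell B_{j\ell}=0$, $E_j^d=1$ and $Q_j^d=0$ for all $j$.
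Its topology, susceptances, gains and active set points remain arbitrary.
A sum over $(j,\ell)$ runs once over each line.

\subsection{Fixed points}

At an equilibrium the voltages are constant and all phases rotate at a common frequency.
Since $\sum_jP_j^{\rm el}=0$, this means
\begin{equation}\label{eq:fix}
 P_j^{\rm el}=P_j:=P_j^d-\frac{\kappa_j^{-1}}{\sum_k\kappa_k^{-1}}\sum_kP_k^d,
 \qquad \chi_jQ_j^{\rm el}=\bar E_j-E_j .
\end{equation}
We take $P\ne0$ and identify states that differ by a global phase shift.
An equilibrium is \emph{stable} if all eigenvalues of the Jacobian of Eq.~\eqref{eq:dyn} have negative real part, except for the simple zero eigenvalue of that shift.

As in Ref.~\cite{SDB16}, we measure voltages relative to their no-load values $E^0$, which solve the second equation in \eqref{eq:fix} with all phases equal.
The vector $E^0$ is the unique minimizer of the strictly convex function $-\frac12E^\top BE+\sum_j(E_j-\bar E_j\ln E_j)/\chi_j$, and it does not depend on $P$.
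At a node where $E^0_j$ is largest, the no-load reactive power $Q_j^0=(\bar E_j-E_j^0)/\chi_j$ is nonnegative by (A1).
Hence $\max_jE_j^0\le\max_j\bar E_j$.

Put $v_j=E_j/E_j^0$ and $b_{j\ell}=B_{j\ell}E_j^0E_\ell^0$, and let $L$ be the Laplacian with line weights $b_{j\ell}$.
After division of the reactive balance by $\chi_jv_j$, Eq.~\eqref{eq:fix} becomes
\begin{equation}\label{eq:scaled}
 P_j=\sum_{\ell\ne j}b_{j\ell}v_jv_\ell\sin\delta_{j\ell},\qquad (Lv)_j+m_j=h_j(v_j),
\end{equation}
where
\[
 m_j=\sum_{\ell\ne j}b_{j\ell}v_\ell(1-\cos\delta_{j\ell})\ge0,\qquad
 h_j(v)=\frac{\bar E_j}{\chi_j}\Big(\frac1v-1\Big)+Q_j^0(1-v).
\]
Thus $m_j$ is a reactive current drawn by the phase differences, and $h_j$ is the additional current made available by a voltage drop.
The total demand is
\begin{equation}\label{eq:m}
 m:=\sum_jm_j=\sum_{(j,\ell)}b_{j\ell}(v_j+v_\ell)(1-\cos\delta_{j\ell}),
\end{equation}
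and $m=\sum_jh_j(v_j)$ at every equilibrium.

\subsection{Stiffness, reactance and loading}

The stiffness of inverter $j$ is $s_j=\min\{\bar E_j,\,2\bar E_j-E_j^0\}/\chi_j$, which is positive by (A2).
The effective reactance between two nodes is $R_{j\ell}=(e_j-e_\ell)^\top L^+(e_j-e_\ell)$, where $e_j$ is a unit vector and $L^+$ is the pseudoinverse.
Our three parameters are
\[
 S=\sum_js_j,\qquad R=\max_{j,\ell}R_{j\ell},\qquad W=P^\top L^+P .
\]
We have $R\le2/\lambda_2$, where $\lambda_2$ is the smallest positive eigenvalue of $L$.
In a standard grid, $E_j^0=1$, $b_{j\ell}=B_{j\ell}$, $s_j=1/\chi_j$ and $h_j(v)=s_j(1/v-1)$.
The next lemma controls the general case.

\begin{lemma}\label{lem:basic}
Every equilibrium has $v_j\le1$ for all $j$.
Moreover, $h_j(v)=s_j(1/v-1)+g_j(v)$, where $g_j\ge0$ and $g_j'\le0$ on $(0,1]$, and $-g_j'\ge3g_j$ on $[2/3,1]$.
\end{lemma}

\begin{proof}
Subtracting the no-load balance from the reactive balance gives
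\[
 -\big(B(E-E^0)\big)_j+\frac{m_j}{E_j^0}=\frac{\bar E_j}{\chi_j}\Big(\frac1{E_j}-\frac1{E_j^0}\Big).
\]
At a positive maximum of $E_j-E_j^0$, the left side would be nonnegative by (A1) and the right side negative. So $v_j\le1$.

If $Q_j^0\ge0$, then $g_j=Q_j^0(1-v)$ and the claims are immediate.
If $Q_j^0<0$, then $g_j=|Q_j^0|(1-v)^2/v$ and $-g_j'=|Q_j^0|(1-v^2)/v^2$. The last claim then follows from $1+v\ge3v(1-v)$.
\end{proof}

\section{Two inverters on a single line}\label{sec:two}

Consider a standard grid with one line of susceptance $b$, equal gains $\chi$, and $P_1=-P_2=p$.
Then $S=2/\chi$, $R=1/b$ and $W=p^2/b$.
Subtracting the two reactive balances gives $E_1=E_2=E$.
Each inverter supplies $Q=bE^2(1-\cos\delta_{12})=(1-E)/\chi$, and $p^2=2bE^2Q-Q^2$.
The equilibria are therefore described by
\begin{equation}\label{eq:two}
 W=SE^2(1-E)-\tfrac14RS^2(1-E)^2 .
\end{equation}
The first term is at most $4S/27$, with equality at $E=2/3$.
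The second term is a correction for finite connectivity.
We will find the same structure in every network.

\section{Linear stability and continuation in extended networks}\label{sec:lin}

\subsection{Reduction to the voltages}

The solutions of Eq.~\eqref{eq:scaled} are the critical points of the energy (cf.\ Ref.~\cite{Schiffer})
\[
 U(\delta,v)=\tfrac12v^\top Lv+\sum_{(j,\ell)}b_{j\ell}v_jv_\ell(1-\cos\delta_{j\ell})-P^\top\delta-\sum_j\int_1^{v_j}h_j(u)\,du .
\]
At an equilibrium, the Hessian of $U$ in the variables $(\delta,E)$ is the negative of the reduced Jacobian $\Xi$ of Ref.~\cite{BRW}.
By Lemma~1 of that work (see also Theorem~1 of Ref.~\cite{Bacic}), the equilibrium is stable if this Hessian is positive definite on the orthogonal complement of the global phase shift.

Put $\sigma_j=-h_j'(v_j)$. For $\epsilon\in\mathbb R^N$ and a line with $c=\cos\delta_{j\ell}>0$, define
\[
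 K(\epsilon)=\epsilon^\top L\epsilon+\sum_j\sigma_j\epsilon_j^2,\qquad
 T_{j\ell}(\epsilon)=b_{j\ell}(1-c)\Big[\Big(1+\frac1c\Big)\Big(\frac{v_\ell}{v_j}\epsilon_j^2+\frac{v_j}{v_\ell}\epsilon_\ell^2\Big)+\frac2c\,\epsilon_j\epsilon_\ell\Big].
\]
Since $2|\epsilon_j\epsilon_\ell|\le(v_\ell/v_j)\epsilon_j^2+(v_j/v_\ell)\epsilon_\ell^2$, each $T_{j\ell}$ is positive semidefinite.
For the same reason, if $|\delta_{j\ell}|\le\gamma<\pi/2$ on all lines, then
\begin{equation}\label{eq:Tbound}
 \sum_{(j,\ell)}T_{j\ell}(\epsilon)\le\Big(1+\frac2{\cos\gamma}\Big)\sum_j\frac{m_j}{v_j}\epsilon_j^2 .
\end{equation}

We call an equilibrium \emph{regular} if $\cos\delta_{j\ell}>0$ on all lines and $K-\sum_{(j,\ell)}T_{j\ell}$ is positive definite.
The next lemma is Corollary~1 of Ref.~\cite{Bacic} in our variables.
Eliminating the phases line by line is an idea that already appears in Ref.~\cite{DLC}.

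\begin{lemma}\label{lem:reg}
At a regular equilibrium, the Hessian of $U$ is positive definite modulo the phase shift. In particular, the equilibrium is stable.
\end{lemma}

\begin{proof}
Completing the square on each line, the second derivative of $U$ in the direction $(\xi,\epsilon)$ equals
\[
 K(\epsilon)-\sum_{(j,\ell)}T_{j\ell}(\epsilon)+\sum_{(j,\ell)}b_{j\ell}v_jv_\ell\cos\delta_{j\ell}
 \Big[\xi_j-\xi_\ell+\Big(\frac{\epsilon_j}{v_j}+\frac{\epsilon_\ell}{v_\ell}\Big)\tan\delta_{j\ell}\Big]^2 .
\]
This is positive unless $\epsilon=0$ and $\xi$ is constant.
\end{proof}

\subsection{Continuation from the unloaded grid}

We next bound the demand $m$ by the loading $W$.
The proof tests the active balance against the phases, as is customary for oscillator networks~\cite{DB}.

\begin{lemma}\label{lem:flow}
Let an equilibrium have real phases $\delta\in\mathbb R^N$ with $|\delta_{j\ell}|\le\gamma<\pi$ on all lines.
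Suppose that $\alpha,\beta>0$ satisfy
\[
 v_jv_\ell\frac{\sin\delta_{j\ell}}{\delta_{j\ell}}\ge\alpha,\qquad
 \frac{2v_jv_\ell}{v_j+v_\ell}\,\frac{\delta_{j\ell}/2}{\tan(\delta_{j\ell}/2)}\ge\beta
\]
on every line with $\delta_{j\ell}\ne0$. Then $W\ge\alpha\beta m$.
In particular, $W\ge m\,(\min_jv_j)^3\cos^2(\gamma/2)$.
\end{lemma}

\begin{proof}
Let $\Pi=P^\top\delta=\sum_{(j,\ell)}b_{j\ell}v_jv_\ell\,\delta_{j\ell}\sin\delta_{j\ell}$.
The hypotheses give $\Pi\ge\alpha\,\delta^\top L\delta$ and $\Pi\ge\beta m$.
By Cauchy--Schwarz, $\Pi^2\le W\delta^\top L\delta\le W\Pi/\alpha$, so $W\ge\alpha\Pi\ge\alpha\beta m$.
For the last claim, note that both trigonometric factors decrease in $|\delta_{j\ell}|$ and that their product at $\gamma$ is $\cos^2(\gamma/2)$.
\end{proof}

\begin{lemma}\label{lem:cont}
Let $\mathcal C$ be a compact set of states $(\delta,v)$ with $\delta_1=0$, the phases being taken either on the circle or on the real line.
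Suppose that for all $t\in[0,1]$, every equilibrium in $\mathcal C$ for the injections $tP$ is regular and lies in the interior of $\mathcal C$.
Then the number of these equilibria is independent of $t$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:reg}, the Hessian with $\delta_1$ fixed is invertible at each such equilibrium.
By the implicit function theorem, the set of solutions in $[0,1]\times\mathcal C$ is locally a graph over $t$.
Being compact, it is a finite covering of $[0,1]$.
\end{proof}

\section{Explicit conditions for stability and for loss of equilibrium}\label{sec:cond}

\subsection{A limit on the gains for every topology}

\begin{thm}\label{thm:nec}
Assume (A1) and (A2), and let $L_B$ be the Laplacian with line weights $B_{j\ell}$.
If the grid has an equilibrium, stable or not, then
\[
 P^\top L_B^+P<\frac4{27}\sum_j\frac{\bar E_j^3}{\chi_j}.
\]
For a standard grid this reads $W<4S/27$.
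\end{thm}

\begin{proof}
On a line, put $\rho=E_j/E_\ell+E_\ell/E_j\ge2$ and $c=\cos\delta_{j\ell}$, and let $f_{j\ell}=B_{j\ell}E_jE_\ell\sin\delta_{j\ell}$ be the active flow.
Dropping the nonnegative shunt terms, we obtain
\[
 \sum_jE_j^2Q_j^{\rm el}\ge\sum_{(j,\ell)}B_{j\ell}E_j^2E_\ell^2\,(\rho^2-2-\rho c).
\]
Now $\rho^2-2-\rho c=(1-c^2)+(1-c)^2+(\rho-2)(\rho+2-c)$, and $c\ne1$ on some line because $P\ne0$.
Hence the right side exceeds $\sum_{(j,\ell)}f_{j\ell}^2/B_{j\ell}$, which is at least $P^\top L_B^+P$ by Thomson's principle.
On the other hand, $\chi_jE_j^2Q_j^{\rm el}=E_j^2(\bar E_j-E_j)\le4\bar E_j^3/27$.
\end{proof}

\subsection{Existence and stability}

For $m\ge0$ define
\[
 y(m)=\frac S{S+m},\qquad x(m)=y(m)-Rm,\qquad Z(m)=-x'(m)=R+\frac{y(m)^2}S,
\]
and
\begin{equation}\label{eq:Wstar}
 W_*(S,R)=\max_{m\ge0}\ m\,x(m)^3 .
\end{equation}
The derivative of $mx^3$ is $x^2(x-3mZ)$, and $y\,(x-3mZ)=y^2(3y-2)-4RS(1-y)$.
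This cubic in $y$ is negative on $(0,2/3]$, increasing on $[2/3,1]$ and positive at $1$.
It thus has one root $y_*\in(2/3,1)$.
The maximum is attained at $m_*=S(1-y_*)/y_*$, where $x(m_*)=\frac34y_*(2-y_*)$, so that
\[
 W_*=\tfrac{27}{64}\,S\,y_*^2(1-y_*)(2-y_*)^3 .
\]
It also follows that
\begin{equation}\label{eq:fold}
 x(m)>\tfrac23\quad\text{and}\quad 3mZ(m)\le x(m)\qquad\text{for }0\le m\le m_*,
\end{equation}
where the second inequality is strict for $m<m_*$.

\begin{thm}\label{thm:main}
Assume (A1) and (A2). If $W<W_*(S,R)$, the grid has exactly one equilibrium with $\sum_jh_j(v_j)\le m_*$.
This equilibrium is stable.
It satisfies $\frac23<E_j/E_j^0\le1$ at all nodes, and any two phases differ by less than $34^\circ$.
\end{thm}

In a standard grid, $\sum_jh_j(v_j)\le m_*$ says that the harmonic mean of the voltages, weighted by $1/\chi_j$, is at least $y_*$.
The uniqueness statement makes no assumption on the phases or their winding numbers.

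The threshold contains no correction for the nonlinearity of the sine.
The reason, made precise below, is that a line can only have a large angle if its effective reactance is large.
Such a line stays further above the worst-case voltage, and this gain outweighs the nonlinearity.

\begin{proof}
In Steps 1--4 we consider any equilibrium for the injections $tP$, $t\in[0,1]$, with $m\le m_*$.
We write $x,y,Z$ for the values at this $m$.

We use the Euclidean representation of the resistance distance~\cite{KR}.
The points $p_j=(L^+)^{1/2}e_j$ satisfy
\begin{equation}\label{eq:embed}
 |p_j-p_\ell|^2=R_{j\ell}\le R,\qquad z_j-z_\ell=(p_j-p_\ell)^\top L^{1/2}z\quad\text{for all }z\in\mathbb C^N .
\end{equation}
In particular, their convex hull has diameter $\sqrt R$.

\emph{Step 1: voltages.}
Let $v_n$ be the largest voltage.
By Lemma~\ref{lem:basic}, $m=\sum_jh_j(v_j)\ge S(1/v_n-1)$, so $v_n\ge y$.
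By Eq.~\eqref{eq:scaled}, $L^{1/2}v=\sum_j(h_j(v_j)-m_j)\,p_j$.
The numbers $h_j(v_j)$ and the numbers $m_j$ are nonnegative and both sum to $m$.
Hence $|L^{1/2}v|\le m\sqrt R$.
For $u\in[0,1]$,
\[
 |p_n-(1-u)p_j-up_\ell|^2=(1-u)R_{nj}+uR_{n\ell}-u(1-u)R_{j\ell}\le R-u(1-u)R_{j\ell}.
\]
Together with Eq.~\eqref{eq:embed}, this gives
\[
 (1-u)v_j+uv_\ell\ \ge\ y-m\sqrt{R\,\big(R-u(1-u)R_{j\ell}\big)}\ \ge\ x+\tfrac12u(1-u)\,mR_{j\ell}.
\]
Taking $u=0$ shows $v_j\ge x>2/3$ for all $j$.
Since also $v_j\le1$, the value $u=v_j/(v_j+v_\ell)$ lies in $[2/5,3/5]$. It yields
\begin{equation}\label{eq:harm}
 \bar v_{j\ell}:=\frac{2v_jv_\ell}{v_j+v_\ell}\ge x+\tfrac3{25}\,mR_{j\ell}.
\end{equation}

\emph{Step 2: phases.}
Take $z_j=e^{i\delta_j}$.
By Eq.~\eqref{eq:m} and $v_j\ge x$, we have $|L^{1/2}z|^2=\sum_{(j,\ell)}2b_{j\ell}(1-\cos\delta_{j\ell})\le m/x$.
So Eqs.~\eqref{eq:embed} and \eqref{eq:fold} give, for every pair of nodes,
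\begin{equation}\label{eq:angle}
 2(1-\cos\delta_{j\ell})=4\sin^2\frac{\delta_{j\ell}}2\le\frac{mR_{j\ell}}x\le\frac13 .
\end{equation}
Thus any two phases are less than $34^\circ$ apart on the circle.
Choosing real representatives close to $\delta_1$, all real differences $|\delta_{j\ell}|$ are less than $34^\circ$ as well.

\emph{Step 3: the bound $mx^3\le t^2W$.}
Fix a line with $\theta=|\delta_{j\ell}|/2>0$ and put $q=\sin^2\theta\le1/12$.
By Eqs.~\eqref{eq:harm} and \eqref{eq:angle},
\[
 \bar v_{j\ell}\ge x\big(1+\tfrac{12}{25}q\big),\qquad v_jv_\ell\ge\bar v_{j\ell}^{\,2}\ge x^2\big(1+\tfrac{24}{25}q\big).
\]
We have $\theta^2\le\tan^2\theta\le\frac{12}{11}q$.
Convexity of the tangent gives $\tan\theta-\theta=\int_0^\theta\tan^2w\,dw\le\frac13\theta\tan^2\theta$. Therefore
\[
 \frac{\tan\theta}\theta\le1+\tfrac4{11}q\le1+\tfrac{12}{25}q,\qquad
 \frac{\sin2\theta}{2\theta}\ge1-\tfrac23\theta^2\ge1-\tfrac8{11}q .
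\]
Moreover, $(1+\frac{24}{25}q)(1-\frac8{11}q)=1+\frac{64}{275}q(1-3q)\ge1$.
So Lemma~\ref{lem:flow} applies with $\alpha=x^2$ and $\beta=x$, and $mx^3\le t^2W$.
Since $W<W_*$, we conclude that $m<m_*$.

\emph{Step 4: regularity.}
Lemma~\ref{lem:basic}, the inequality $v_j^{-2}\ge2/(yv_j)-y^{-2}$, and $3\ge2/y$ give
\[
 \sigma_j\ge\frac{s_j}{v_j^2}+3g_j(v_j)\ge\frac2y\big(h_j(v_j)+s_j\big)-\frac{s_j}{y^2}.
\]
Summing and using $m+S=S/y$, we find $\Sigma:=\sum_j\sigma_j\ge S/y^2$.
Let $\bar p$ and $\bar\epsilon$ be the averages of the $p_j$ and the $\epsilon_j$ with the positive weights $\sigma_j/\Sigma$.
In $\mathbb R^{N+1}$ define
\[
 a_j=\big(p_j-\bar p,\ \Sigma^{-1/2}\big),\qquad \zeta=\big(L^{1/2}\epsilon,\ \Sigma^{1/2}\bar\epsilon\big).
\]
Then $\epsilon_j=a_j^\top\zeta$, $|\zeta|^2\le K(\epsilon)$, and $|a_j|^2\le R+1/\Sigma\le Z$.

Fix a line and put $c=\cos\delta_{j\ell}$.
Equations~\eqref{eq:fold} and \eqref{eq:angle} give $|a_j-a_\ell|^2=R_{j\ell}\ge6Z(1-c)$.
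Hence $a_j^\top a_\ell\le Z-R_{j\ell}/2\le Z(3c-2)$.
Let $k\in[1,3/2]$ be the ratio of the larger to the smaller of $v_j$ and $v_\ell$, and let $\rho=k+1/k<4$.
As a quadratic form in $\zeta$, $T_{j\ell}$ is positive semidefinite.
Its trace is at most $b_{j\ell}(1-c)Z$ times
\[
 \Big(1+\frac1c\Big)\rho+\frac2c(3c-2)=\rho+6+\frac{\rho-4}c\le2\rho+2\le3(1+k)\le\frac{3(v_j+v_\ell)}x .
\]
Bounding each form by its trace times $|\zeta|^2$ and summing with Eq.~\eqref{eq:m}, we obtain
\[
 \sum_{(j,\ell)}T_{j\ell}(\epsilon)\le\frac{3mZ}x\,K(\epsilon).
\]
The factor is less than one because $m<m_*$, and $K$ is positive definite. So the equilibrium is regular.

\emph{Step 5: counting.}
By Steps 1--4, Lemma~\ref{lem:cont} applies to $\mathcal C=\{m\le m_*,\ \frac12\le v_j\le2\}$, with phases on the circle.
At $t=0$, Step~3 forces $m=0$.
Then all phases agree and $1=x(0)\le v_j\le1$, so the no-load state is the only equilibrium in $\mathcal C$.
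Hence there is exactly one at $t=1$, and it is stable by Lemma~\ref{lem:reg}.
\end{proof}

\begin{corr}\label{cor:simple}
Under (A1) and (A2), a stable equilibrium exists if
\[
 \frac1S+\frac94R<\frac4{27W},\qquad\text{and in particular if}\qquad \frac1S+\frac9{2\lambda_2}<\frac4{27W}.
\]
A standard grid has no equilibrium if $1/S\ge4/(27W)$.
\end{corr}

\begin{proof}
Choose $m$ with $x(m)=2/3$, so that $y=2/3+Rm$.
Convexity of $1/y$ gives $1+m/S=1/y\ge\frac32-\frac94Rm$.
Hence
\begin{equation}\label{eq:lower}
 W_*\ge\frac8{27}\,m\ge\frac{4S/27}{1+9RS/4}.
\end{equation}
Now apply Theorems~\ref{thm:main} and \ref{thm:nec}.
\end{proof}

For a standard grid with equal gains, $S=N/\chi$, and we obtain Eq.~\eqref{eq:intro}.

\subsection{Large, well-connected grids}

The loading $W$ is a sum over all lines, so Theorem~\ref{thm:main} becomes restrictive when many lines are loaded.
If the network is well connected and the stiffness is spread out, the constant $4/27$ nevertheless remains accurate.

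For a standard grid, let $\psi=L^+P$ be the phases of the linear power flow, and let $\gamma_0$ be the largest $|\psi_j-\psi_\ell|$ over all lines.
Put $d_j=L_{jj}$, $D=\sum_jd_j$ and $\osc\phi=\max_j\phi_j-\min_j\phi_j$, and define
\[
 \Theta=\max\big\{\osc\phi:\ |(L\phi)_j|\le\max(d_j,\,Ds_j/S)\ \text{for all }j\big\}.
\]
The choice $\phi=e_1$ shows that $\Theta\ge1$.
For equal gains,
\[
 \Theta\le\frac{d_{\max}(2+\ln N)}{\lambda_2}.
\]
Indeed, an admissible $\phi$ of mean zero equals $\int_0^\infty e^{-wL}L\phi\,dw$, and $\|e^{-wL}L\phi\|_\infty\le d_{\max}\min(1,\sqrt Ne^{-\lambda_2w})$.
On a complete graph with equal gains and equal susceptances $b$, we have $L\phi=Nb\,\phi$ for such $\phi$, so $\Theta<2$ for every $N$.

\begin{thm}\label{thm:large}
A standard grid has a stable equilibrium if
\[
 \Theta\gamma_0\le\frac1{10}\qquad\text{and}\qquad W\le\frac{4S}{27}\big(1-50\,\Theta\gamma_0^2\big).
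\]
\end{thm}

\begin{proof}
Put $\eta=\frac92\Theta\gamma_0^2$, so that $\eta\le\Theta\eta\le0.045$.
Use real phases, and let $\gamma$ be the largest line angle.
We apply Lemma~\ref{lem:cont} to
\[
 \mathcal C=\big\{\gamma\le3\gamma_0,\quad y(m)\ge\tfrac23+4\eta,\quad \tfrac12\le v_j\le2\big\},
\]
which contains the no-load state.
Consider an equilibrium in $\mathcal C$ for $tP$ and write $y=y(m)$. Note that $\gamma^2/2\le\eta/\Theta\le\eta$.

\emph{Voltages.}
We have $0\le m_j\le d_j\gamma^2/2$ and $0\le h_j(y)=s_jm/S\le(Ds_j/S)\gamma^2/2$, and both families sum to $m$.
So there is a $\phi$ with $(L\phi)_j=h_j(y)-m_j$ and $\osc\phi\le\eta$.
Then $(L(v-\phi))_j=h_j(v_j)-h_j(y)$.
As $h_j$ is decreasing, $v_j\le y$ where $v-\phi$ is largest, and $v_j\ge y$ where it is smallest.
Hence $|v_j-y|\le\eta$ for all $j$, and in particular $2/3<v_j\le1$.

\emph{Phases.}
The active balance gives
\[
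 \big|(L(y^2\delta-t\psi))_j\big|=\Big|\sum_{\ell\ne j}b_{j\ell}\big(y^2\delta_{j\ell}-v_jv_\ell\sin\delta_{j\ell}\big)\Big|
 \le d_j\gamma\Big(2\eta+\frac{\gamma^2}6\Big)\le\tfrac73\eta\gamma\,d_j .
\]
Thus $\frac49\gamma\le\gamma_0+\frac73\Theta\eta\gamma\le\gamma_0+0.105\,\gamma$, which implies $\gamma<3\gamma_0$.

\emph{Demand.}
By Lemma~\ref{lem:flow}, $W\ge m(y-\eta)^3(1-\eta/2)\ge Sy^2(1-y)(1-5\eta)$.
If $y=\frac23+4\eta$, then
\[
 y^2(1-y)=\tfrac4{27}\big(1-108\eta^2(1+4\eta)\big)\ge\tfrac4{27}(1-6\eta).
\]
This would give $W\ge\frac4{27}S(1-11\eta)$, contradicting the hypothesis because $11\eta<50\,\Theta\gamma_0^2$.
So the equilibrium lies in the interior of $\mathcal C$.

\emph{Regularity.}
Let $\nu=1+2/\cos\gamma$.
By Eq.~\eqref{eq:Tbound}, it suffices that $M=L+\diag(\sigma_j-\nu m_j/v_j)$ be positive definite.
As $M$ is symmetric with nonpositive off-diagonal entries, it is enough to find a positive vector $z$ with $Mz$ positive.
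Take $z_j=a-v_j$ with $a=(1+1/\nu)(y-\eta)$.
Using Eq.~\eqref{eq:scaled} and $h_j(v_j)=\sigma_jv_j(1-v_j)$, we get
\[
 (Mz)_j=m_j\Big(1-\frac{\nu z_j}{v_j}\Big)+\sigma_j\big(a-v_j(2-v_j)\big).
\]
The first term is nonnegative because $v_j\ge y-\eta$.
Next, $1/\nu\ge(1-\eta)/(3-\eta)\ge\frac13-\frac\eta4$, so $a\ge\frac43y-\frac{19}{12}\eta$.
By concavity, $v_j(2-v_j)\le y(2-y)+\frac23\eta$. Therefore
\[
 a-v_j(2-v_j)\ge y\big(y-\tfrac23\big)-\tfrac94\eta\ge\big(\tfrac83-\tfrac94\big)\eta>0 .
\]
Hence $z_j>v_j(1-v_j)\ge0$ and $(Mz)_j>0$.
Lemmas~\ref{lem:cont} and \ref{lem:reg} complete the proof.
\end{proof}

\subsection{Small gains and large line angles}

If every inverter is stiff, the same method reaches heavily loaded lines.
Let $Z_0$ be the largest diagonal entry of $G=(L+\diag(s_j))^{-1}$, and let $R_0$ be the largest $R_{j\ell}$ over all lines.

\begin{thm}\label{thm:stiff}
Under (A1) and (A2), a stable equilibrium exists if
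\[
 W<\max_{m\ge0}F(m),\qquad F(m)=m\,(1-Z_0m)^2\big(1-Z_0m-\tfrac14R_0m\big).
\]
\end{thm}

As $Z_0\to0$ the condition becomes $R_0W<1$, the exact limit of a single line with fixed voltages.

\begin{proof}
The function $F$ is strictly log-concave on $0<m<1/(Z_0+R_0/4)$ and nonpositive beyond. Let $m_0$ be its maximizer.
With $x_0=1-Z_0m$ and $c_0=1-R_0m/(2x_0)$,
\[
 F=mx_0^3\,\frac{1+c_0}2,\qquad F'=x_0^2\big[c_0x_0-(2+c_0)Z_0m\big].
\]
For $m\le m_0$ we therefore have $c_0>0$ and $(1+2/c_0)Z_0m\le x_0$, strictly if $m<m_0$. In particular, $x_0\ge3/4$.

Use real phases, and let $\mathcal C=\{\gamma\le\pi/2,\ m\le m_0,\ \frac12\le v_j\le2\}$, where $\gamma$ is the largest line angle.
Consider an equilibrium in $\mathcal C$ for $tP$.
The entries of $G$ lie in $[0,Z_0]$, and $h_j(v_j)\ge s_j(1-v_j)$.
So Eq.~\eqref{eq:scaled} gives $1-v_j\le\sum_kG_{jk}m_k\le Z_0m$, that is, $v_j\ge x_0$.
The argument of Step~2 above then gives $\cos\gamma\ge c_0>0$.
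Lemma~\ref{lem:flow} gives $F(m)\le W$, so $m<m_0$.
Finally, $\sigma_j\ge s_j$ implies $\epsilon_j^2\le Z_0K(\epsilon)$.
By Eq.~\eqref{eq:Tbound}, $\sum T_{j\ell}\le(1+2/c_0)(Z_0m/x_0)K$, and this factor is less than one.
The equilibrium is thus regular and interior.
Since $\mathcal C$ contains the no-load state, Lemmas~\ref{lem:cont} and \ref{lem:reg} give the claim.
\end{proof}

\section{Testing the sharpness of the conditions}\label{sec:test}

\subsection{Both thresholds are optimal}

Every standard grid with $W<W_*$ has a stable equilibrium, and none with $W\ge4S/27$ has any equilibrium.
Strictly between these thresholds, the three parameters do not decide the question.

\begin{thm}\label{thm:opt}
Let $S,R,W>0$.
\begin{itemize}
\item[(a)] If $W>W_*(S,R)$, some standard grid with these parameters has no equilibrium.
\item[(b)] If $W<4S/27$, some standard grid with these parameters has a stable equilibrium.
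\end{itemize}
Three inverters suffice in both cases.
\end{thm}

\begin{proof}
Take the path $1$--$2$--$3$ with $b_{12}=1/(R-r)$, $b_{23}=1/r$ and $P=\sqrt{W/r}\,(0,1,-1)^\top$, where $0<r<R$.
It has the prescribed values of $R$ and $W$.

(a) Choose the gains so that $s_2=s_3=r$ and $s_1=S-2r$.
Suppose that equilibria exist along a sequence $r\to0$, and abbreviate $h_j=h_j(v_j)$.
Let $m'$ be the contribution of line $(2,3)$ to Eq.~\eqref{eq:m}.
From $v_2v_3\sin\delta_{23}=\sqrt{Wr}$ and $1-\cos\delta\ge\frac12\sin^2\delta$ we get
\begin{equation}\label{eq:mprime}
 m'\ge\frac{W(v_2+v_3)}{2v_2^2v_3^2}\ge\frac W{(v_2v_3)^{3/2}} .
\end{equation}
Since $v_j\le1$, the first inequality also gives $h_2+h_3\le r(1/v_2+1/v_3)\le2rm'/W$.

Line $(1,2)$ carries no active power, so $\delta_{12}\in\{0,\pi\}$.
If $\delta_{12}=\pi$, the balance at node~1 reads $h_1=b_{12}(v_1+v_2)$.
Then $h_1+h_2+h_3=m=2h_1+m'$, so $h_2+h_3\ge m'$, which is impossible for $r<W/2$.

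Hence $\delta_{12}=0$, $m=m'$ and $h_1=m\,(1+O(r))$.
The balance at node~1 is now $h_1=(v_1-v_2)/(R-r)$, so $m$ stays bounded.
The balance at node~3 gives $|v_3-v_2|\le rm$.
Along a subsequence, $m\to m_\infty$.
Then $v_1=s_1/(s_1+h_1)\to y(m_\infty)$ and $v_2,v_3\to x(m_\infty)$.
Equation~\eqref{eq:mprime} yields $W\le m_\infty x(m_\infty)^3\le W_*$, a contradiction.

(b) By Eq.~\eqref{eq:lower}, we can fix $r$ so small that $W<W_*(S,r)$.
Take $s_1=\varsigma$ and $s_2=s_3=(S-\varsigma)/2$, and first let $\varsigma=0$.
By the proof of Theorem~\ref{thm:main}, the grid formed by nodes 2 and 3 has a regular equilibrium.
Setting $v_1=v_2$ and $\delta_1=\delta_2$ extends it to a solution of Eq.~\eqref{eq:scaled} on the path.
The new line has $T_{12}=0$ and adds $b_{12}(\epsilon_1-\epsilon_2)^2$ to $K$, so this solution is regular.
By the implicit function theorem, a regular equilibrium persists for small $\varsigma>0$.
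\end{proof}

\subsection{Comparison with earlier bounds on the gains}

Corollary~4 of Ref.~\cite{BRW} and the bound of Ref.~\cite{Niehues} require, respectively,
\begin{equation}\label{eq:old}
 \frac1{\chi_j}>\sum_\ell B_{j\ell}+E_j\frac{\|A\|_2^2}{\lambda_2(\Lambda)},
 \qquad
 \frac1{\chi_j}\ge2\sum_\ell\frac{B_{j\ell}E_\ell}{\cos\delta_{j\ell}}
\end{equation}
at every node of a given equilibrium.
Here $\Lambda$ is the Laplacian with weights $B_{j\ell}E_jE_\ell\cos\delta_{j\ell}$, and $A$ is a coupling matrix with diagonal entries $-P_j/E_j$.
The first bound also requires $\lambda_2(\Lambda)>0$, and the second requires line angles below $\pi/2$.

Both can miss the true limit by a factor of order $N$, even when the equilibrium is known.
Take a standard complete graph with susceptances $b$, equal gains $\chi$, and a single transfer $P_1=-P_2=p=Nb/20$.
Then $R=2/(Nb)$, $W=2p^2/(Nb)$ and $RW=1/100$.
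Corollary~\ref{cor:simple} guarantees a stable equilibrium for all $\chi\le0.125\,N/W$ and excludes any equilibrium for $\chi\ge0.149\,N/W$.

Since all $E_j\le1$, we have $\lambda_2(\Lambda)\le Nb$. Also $\|A\|_2\ge p/E_1$.
The first bound in Eq.~\eqref{eq:old} at node~1 therefore forces $\chi<2/W$.
For the second bound, $1/\cos\delta\ge\cos\delta+\sin^2\delta$ and Cauchy--Schwarz give
\[
 \frac1\chi\ge-\frac{2Q_1^{\rm el}}{E_1}+2b\sum_{\ell\ne1}E_\ell\sin^2\delta_{1\ell}\ge-\frac{2(1-E_1)}{\chi E_1}+\frac W{E_1^2}.
\]
This forces $\chi\le E_1(2-E_1)/W\le1/W$.

In weakly connected grids a visible gap remains between our conditions.
For the two inverters of Sec.~\ref{sec:two} with $b=1.5$ and $\chi=0.5$, Eq.~\eqref{eq:two} gives the exact limit $p\approx0.78$.
Theorems~\ref{thm:main} and \ref{thm:stiff} certify stability up to $p\approx0.42$ and $p\approx0.62$, respectively, and Theorem~\ref{thm:nec} excludes equilibria beyond $p\approx0.94$.

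\section{Conclusion and discussion}

We have derived bounds on the reactive droop gains and the connectivity of lossless grids that can be checked without solving the loaded power flow.
Under (A1) and (A2), the condition $W<W_*(S,R)$ gives existence, stability and high-voltage uniqueness of the equilibrium.
For standard grids, $W\ge4S/27$ excludes all equilibria, and both thresholds are the best possible in terms of $S$, $R$ and $W$.
When $RS$ is small they nearly coincide.
The limit is then set by the sum $\sum_j1/\chi_j$, however it is divided among the inverters.

These results have limits.
Optimality refers to all grids with given $S$, $R$ and $W$, and a particular grid may carry more than $W_*$, especially if it is large and sparse.
At an equilibrium that has already been computed, the matrix criteria of Refs.~\cite{BRW,Bacic} remain exact, and the bounds in Eq.~\eqref{eq:old} can certify states that our conditions do not.
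Ohmic losses, line dynamics and current limits are not covered.
Losses destroy the energy function used here, so including them will require a different argument.

\end{document}
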